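# Sharp limits on integrating external summary information when only standard errors are reported

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much efficiency an internal study can safely gain from external regression coefficients that are published with standard errors but without correlations. The setting is asymptotic, with fixed dimensions, comparable sample sizes, and consistent selection of the coefficients that agree with the internal population. An estimator of an $r$-dimensional target is called safe if, whatever the unreported correlations, it estimates every linear combination at least as well as the internal maximum likelihood estimator (MLE). We ask what fraction of the oracle variance reduction it can retain when the external estimates happen to be uncorrelated. If each study contributes at most $d\ge2$ coefficients, the worst-case fraction is exactly $4(d-1)/d^2$ for linear adjustments of the MLE. Over all estimators it has order $r^{-1/2}d^{-1/4}$ for $r\le d$, $r^{-1/4}d^{-1/2}$ for $d\le r\le d^2$, and $d^{-1}$ for $r\ge d^2$. We also find the order for every permitted risk inflation, and the exact limiting trade-off when $r\to\infty$, $d/\sqrt r\to\infty$ and the inflation is proportional to $\sqrt r$. The risk lower bounds hold in Gaussian linear regression and are matched by closed-form estimators.

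**Keywords and phrases:** Data integration, lower bound, shrinkage, standard errors, summary information, unknown correlation.

## 1. Introduction

Published regression results are an inexpensive way to sharpen the analysis of a new study. Constrained likelihood methods turn such results into restrictions on the internal model (e.g., Qin 2000; Chatterjee et al. 2016). Later work accounts for the sampling error of the external estimates (Zhang et al. 2020) and for differences between populations (Zhai and Han 2022). Hu et al. (2022) derived the efficiency bound when the external covariance matrix is available.

Zhai and Han (2024) handled sampling error and heterogeneity together with the doubly penalized constrained maximum likelihood (dPCML) estimator. Their Corollary 1 gives two guarantees. The estimator improves on the internal maximum likelihood estimator (MLE), and it matches an oracle that knows which external coefficients are compatible with the internal population. Both guarantees require the full external covariance matrices. Publications usually give only standard errors, as do both risk calculators in their application, and under heterogeneity the internal data need not identify the missing correlations. Zhai and Han proposed a diagonal working matrix for this case and left its efficiency theory open.

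The closest results on unknown correlations concern linear procedures. Cocci and Plagborg-Møller (2021) minimized the worst-case variance over asymptotically linear estimators when only marginal variances are known, and Cha et al. (2026) found the full range of standard errors of such an estimator. Covariance intersection (Julier and Uhlmann 1997) is optimal among conservative linear rules for fusing two estimates (see Trumpf et al. 2025). Stein-type estimators are nonlinear, and some do not need the external covariance matrix (e.g., Green and Strawderman 1991; Wang and Lin 2026). They control an aggregate quadratic loss, however, which does not protect individual linear combinations (De Luca and Magnus 2021).

In this article we determine how much of the second guarantee is compatible with the first when only standard errors are reported. For a scalar target and $d$ coefficients per study, linear methods can guarantee about $4/d$ of the oracle gain, whereas the optimum has order $d^{-1/4}$. For a $d$-dimensional target the optimum has order $d^{-3/4}$. We obtain the order for every target dimension and every permitted loss relative to the MLE, and an exact trade-off curve in high dimension. To our knowledge, neither the bounds over all estimators nor these polynomial improvements over linear weighting were known.

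Our criterion, which optimizes performance under a working model subject to a bound on risk elsewhere, goes back to Hodges and Lehmann (1952). Efron and Morris (1971), Bickel (1984) and Armstrong et al. (2023) developed it for unknown means and biases. From this literature we take the use of a nonlinear function of the discrepancy between two estimates, and the reduction by invariance. Here the unknown quantity is a correlation matrix.

## 2. Method

### 2.1. Notation and setup

We use the setting of Zhai and Han (2024). The internal study has a random sample $(Y_i,X_i,Z_i)$, $i=1,\ldots,n$, and a correctly specified model $f(Y|X,Z;\beta)$. The target is an $r$-dimensional linear function $\tau$ of $\beta$. Each of $K$ independent external studies has a sample size of order $n$, fits a model with estimating function $h_{(k)}(Y,X_{(k)};\eta_{(k)})$, and reports some coefficients with their standard errors.

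A reported coefficient is *compatible* if it has the same value in the internal and external populations. Let $\theta$ stack the compatible coefficients, at most $d$ from each study, and let $\tilde\theta$ stack their external estimates. Let $g(X,Z;\beta,\eta)$ stack the functions $\int h_{(k)}f(Y|X,Z;\beta)\,dY$. Define $\hat\eta$ by $\sum_i g(X_i,Z_i;\hat\beta_{MLE},\hat\eta)=0$, and let $\hat\theta$ be its subvector corresponding to $\theta$.

We write $\preceq$ for the positive semidefinite order and $|\cdot|$ for the Euclidean norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Assumption 1.** *(i) The vector $\sqrt n(\hat\tau_{MLE}-\tau,\ \hat\theta-\theta,\ \tilde\theta-\theta)$ converges in distribution to a centered normal vector with covariance*
$$
\begin{pmatrix}V&C&0\\ C^\top&M&0\\0&0&\Sigma\end{pmatrix},
$$
*where $M$ and $\Sigma$ are positive definite, $\Sigma$ is block diagonal with one block per study, and $C$ has rank $r$;*

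*(ii) the internal data give consistent estimators $\hat C$ and $\hat M$, and the diagonal matrix $\hat W$ of $n$ times the squared standard errors is consistent for $W=\mathrm{diag}(\Sigma)$;*

*(iii) the compatible coefficients are selected correctly with probability approaching one.*

The convergence statements in (i) and (ii) hold under the usual conditions for estimating equations. The rank condition excludes linear combinations that even the oracle cannot improve. For fixed populations, (iii) is achieved by keeping a coefficient when its internal and external estimates differ by at most $n^{-1/4}$.

In this notation, Theorem 4 of Zhai and Han (2024) gives the oracle covariance
$$
V-C(M+\Sigma)^{-1}C^\top. \tag{1}
$$
Indeed, their matrix $\mathrm{diag}(S_0,0)+G_\mu^\top\Omega^{-1}G_\mu$ is the inverse asymptotic covariance of $(\hat\beta_{MLE},\hat\eta)$. Eliminating the free bias parameters adds $\Sigma^{-1}$ to its $\theta$ block, and the Woodbury identity gives (1). When $\Sigma=W$, the oracle gain is
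$$
\Delta=C(M+W)^{-1}C^\top .
$$

A *problem of type $(r,d)$* specifies the internal population, the models, the target, and a family $\mathcal P$ of possible configurations of the external populations. All $P\in\mathcal P$ satisfy Assumption 1 with the same compatible coefficients and the same $W$. One member $P_0$ has $\Sigma=W$. The number of studies is unrestricted.

An *estimator* is any sequence of measurable functions of the internal data and the external reports. It may be tailored to the problem. Its risk in direction $b$ is
$$
\mathcal R(b,P)=\sup_{\{P_n\}}\ \lim_{m\to\infty}\ \limsup_{n\to\infty}\ \mathbb E_{P_n}\min\left[m,\ n\{b^\top(\hat\tau-\tau_n)\}^2\right].
$$
The supremum is over sequences of internal and external populations approaching the given ones, with target values $\tau_n$, along which Assumption 1 holds with unchanged limits after recentering. This local supremum rules out gains from superefficiency. Our lower bounds use only shifts of coefficients and rescalings of covariates of size $O(n^{-1/2})$.

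For $\delta\ge0$, an estimator is *$\delta$-safe* if
$$
\mathcal R(b,P)\le(1+\delta)\,b^\top Vb\quad\text{for all } b \text{ and all } P\in\mathcal P .
$$
It *retains the fraction* $\rho\in[0,1]$ if $\mathcal R(b,P_0)\le b^\top(V-\rho\Delta)b$ for all $b$. Define
$$
\rho^*(r,d,\delta)=\inf_{\text{problems of type }(r,d)}\ \sup\{\rho:\text{ some $\delta$-safe estimator retains }\rho\}.
$$
A gain is demanded only where the diagonal working matrix is correct. An upper bound on $\rho^*$ therefore also limits every guarantee that is uniform over correlations.

We call an estimator *linear* if it equals $\hat\tau_{MLE}+\Gamma(\tilde\theta-\hat\theta)+o_p(n^{-1/2})$, with the same matrix $\Gamma$ for all $P\in\mathcal P$. Let $\rho_{\rm lin}$ be the analogue of $\rho^*$ for linear estimators. The usual quadratic expansion of the dPCML criterion with the diagonal working matrix gives $\Gamma=C(M+W)^{-1}$. We call the linear estimator with this $\Gamma$ the *diagonal plug-in*.

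### 2.2. Radial shrinkage for unreported correlations

Standardize the correction made by the diagonal plug-in:
$$
\hat T=\hat\Delta^{-1/2}\hat C(\hat M+\hat W)^{-1}\sqrt n(\tilde\theta-\hat\theta),\qquad \hat\Delta=\hat C(\hat M+\hat W)^{-1}\hat C^\top .
$$
Its limit is $\mathcal N(0,S)$, where $S$ depends on the unreported correlations and equals $I$ at $P_0$. For a function $\psi:\mathbb R^r\to\mathbb R^r$, put
$$
\hat\tau_\psi=\hat\tau_{MLE}+n^{-1/2}\hat\Delta^{1/2}\psi(\hat T). \tag{2}
$$
The choice $\psi=0$ gives the MLE, and $\psi(t)=t$ gives the diagonal plug-in.

Let $\nu=\delta+1/d$, $\bar\nu=\min(\nu,\sqrt r)$ and $J=[\sqrt r,\sqrt r+1]$. We propose
$$
\psi(t)=\frac{t}{3d}+\{\kappa_0+\kappa_1\mathbf 1_J(|t|)\}\frac t{|t|},\qquad
\kappa_0=\frac{\sqrt{\bar\nu}}5,\quad \kappa_1^2=\frac{\sqrt{\bar\nu}+\bar\nu\sqrt r}{12}, \tag{3}
$$
with $\psi(0)=0$.

The $\kappa_1$ term borrows most on the shell where $\hat T$ typically lies if the working matrix is right. Correlations that make borrowing very harmful also spread out $|\hat T|$, so that it seldom falls in this shell. The other two terms produce small gains that offset the remaining loss.

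### 2.3. Asymptotic properties

All proofs are in the Appendix. We begin with the linear benchmark. It rests on the Cauchy–Schwarz bound $\Sigma\preceq dW$, as do the worst-case standard errors of Cocci and Plagborg-Møller (2021).

**Proposition 1** (Linear estimators)**.** *For $r\ge1$, $d\ge2$ and $\delta\ge0$,*
$$
\rho_{\rm lin}(r,d,\delta)=2a_*-a_*^2,\qquad a_*=\min\left\{1,\ \frac{2+2\sqrt{(d-1)\delta}}{d}\right\},
$$
*and this value is attained by (2) with $\psi(t)=a_*t$. In particular, $\rho_{\rm lin}(r,d,0)=4(d-1)/d^2$.*

It follows that the worst-case variance ratio of the diagonal plug-in to the MLE is $d^2/\{4(d-1)\}$, which exceeds one for $d\ge3$. Our main result removes the restriction to linear estimators.

**Theorem 1** (Optimal trade-off)**.** *For all $r,d\ge1$ and $\delta\ge0$, with $\nu=\delta+1/d$,*
$$
\rho^*(r,d,\delta)\asymp\min\left\{1,\ \frac{\nu^{1/4}}{r^{1/2}}+\frac{\nu^{1/2}}{r^{1/4}}+\frac{\nu^{1/2}}{d^{1/2}}\right\}.
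$$
*The upper bound holds already for Gaussian linear regressions in which all reported coefficients are compatible. If $r\le d$, it holds with a single external study.*

Setting $\delta=0$ gives the following corollary.

**Corollary 1** (No loss permitted)**.**
$$
\rho^*(r,d,0)\asymp
\begin{cases}
r^{-1/2}d^{-1/4},& r\le d,\\
r^{-1/4}d^{-1/2},& d\le r\le d^2,\\
d^{-1},& r\ge d^2 .
\end{cases}
$$

Thus no estimator can keep the first guarantee of Zhai and Han together with a fixed share of the second as $d$ grows, even for a scalar target. Safe linear estimators have the optimal order exactly when $r\gtrsim d^2$. The range $r>d$ requires several studies, because $r\le Kd$.

The third term in Theorem 1 is attained by Proposition 1, and the first two by the rule (3).

**Theorem 2** (Attainment)**.** *Under Assumption 1, the estimator defined by (2) and (3) has the following properties.*

*(i) It is $\delta$-safe and retains a fraction $\gtrsim\min\{1,\ \nu^{1/4}r^{-1/2}+\nu^{1/2}r^{-1/4}\}$.*

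*(ii) If $\delta=0$, then $\mathcal R(b,P)\le b^\top\{V-\Delta/(12d)\}b$ for all $b$ and $P$.*

*(iii) If $\delta=0$, $W/2\preceq\Sigma\preceq2W$ and $|\mathrm{tr}\,S-r|\le\sqrt r$, then*
$$
b^\top Vb-\mathcal R(b,P)\gtrsim\left(r^{-1/2}d^{-1/4}+r^{-1/4}d^{-1/2}\right)b^\top C(M+\Sigma)^{-1}C^\top b .
$$

Part (iii) shows that the gain is not confined to exactly uncorrelated estimates. For $r=1$, its trace condition follows from the condition on $\Sigma$.

In high dimension the trade-off can be found exactly. Let $\phi$ be the standard normal density. The limit in $n$ is taken first, as in the definition of $\rho^*$.

**Theorem 3** (Exact limiting trade-off)**.** *Suppose that $r\to\infty$, $d/\sqrt r\to\infty$ and $\delta/\sqrt r\to\delta_0\in(0,\infty)$. Put $a_\lambda=\phi/(\phi+\lambda)$, and let $\lambda>0$ be the unique solution of $\int a_\lambda^2(z)\,dz=\sqrt{\pi e}\,\delta_0$. Then*
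$$
\rho^*(r,d,\delta)\to\int\{2a_\lambda(z)-a_\lambda^2(z)\}\phi(z)\,dz,\qquad \rho_{\rm lin}(r,d,\delta)\to0 .
$$

For example, let $r=d$ be large. Retaining half of the oracle gain requires an inflation of about $0.11\sqrt d$, with the constant obtained by numerical quadrature. A linear estimator requires about $0.021\,d$.

## 3. Implementation

The estimator is computed in three steps.

**Step 1.** Compute $\hat\beta_{MLE}$, $\hat\eta$ and their joint sandwich covariance.

**Step 2.** Select the compatible coefficients, let $d$ be the largest number selected from one study, and form $\hat\Delta$ and $\hat T$.

**Step 3.** Apply (2) with either (3) or $\psi(t)=a_*t$, whichever retains more. If $d=1$, use $\psi(t)=t$.

A rule $\psi(t)=a(|t|^2)t$ retains the fraction $\mathbb E(2a-a^2)(\chi^2_{r+2})$, so the choice in Step 3 depends only on $(r,d,\delta)$.

The constants in (3) were chosen to keep the proof short and are conservative. A simpler rule shows that nonlinearity helps at ordinary model sizes. For $r=1$, take $\psi(t)=\kappa\,\mathrm{sign}(t)$ with $\kappa^2=8/(\pi d)$. By Lemma 1 below, its risk reduction is $\Delta\{2\kappa\sqrt{2/(\pi S)}-\kappa^2\}$, which is nonnegative for $S\le d$. It is therefore $0$-safe and retains $(8/\pi)(d^{-1/2}-d^{-1})$. This exceeds the linear optimum for every $d\ge6$.

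**Table 1.** *Fraction of the oracle gain guaranteed by $0$-safe estimators of a scalar target.*

| $d$ | 6 | 10 | 20 | 100 |
|---|---|---|---|---|
| Best linear estimator | 0.556 | 0.360 | 0.190 | 0.040 |
| Sign rule | 0.615 | 0.551 | 0.442 | 0.229 |

## 4. Discussion

We have found the worst-case cost of reporting standard errors in place of a covariance matrix. Without the correlations, a safe estimator can be guaranteed only a vanishing share of the oracle gain as $d$ grows. For targets of moderate dimension, however, that share is polynomially larger than any linear weighting can guarantee. The lower bounds also apply to estimators that are given sample sizes but no standard errors.

The construction is not tied to a diagonal working matrix. The proof of Theorem 2 remains valid for any consistently estimated positive definite $W$ and any number $d\ge1$ with $\Sigma\preceq dW$. Correlations borrowed from the internal study can therefore serve as the working model.

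The results have limits. The quantity $\rho^*$ is a worst case, and particular designs may allow larger gains. The constants in Theorem 1 are not sharp. As in the oracle theory of Zhai and Han (2024), biases of order $n^{-1/2}$ are not covered. Finally, the nonlinear estimators have non-normal limits, so confidence intervals and finite-sample behavior need separate study.

## Appendix: Proofs

Let $p_k$ denote the $\chi^2_k$ density, extended by zero to negative arguments. We use $p_3(x)=\sqrt{x/(2\pi)}\,e^{-x/2}$ for $x>0$, whose maximum is $p_3(1)=(2\pi e)^{-1/2}<1/4$.

### A.1. Risk formulas and proof of Theorem 2

For $T\sim\mathcal N(0,S)$ with $\mathbb E|\psi(T)|^2<\infty$, define
$$
G_S(\psi)=S^{-1}-\mathbb E\left[\{\psi(T)-S^{-1}T\}\{\psi(T)-S^{-1}T\}^\top\right]. \tag{4}
$$

**Lemma 1.** *Under Assumption 1, $0\prec S\preceq dI$ and $\Delta\preceq V$. If $\psi$ is also continuous almost everywhere, then $\hat\tau_\psi$ has risk*
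$$
\mathcal R(b,P)=b^\top\{V-\Delta^{1/2}G_S(\psi)\Delta^{1/2}\}b .
$$

*Proof.* A correlation matrix of order at most $d$ has eigenvalues at most $d$. Hence $M+\Sigma\preceq d(M+W)$, which gives $S\preceq dI$. The rank condition gives $S\succ0$, and $\Delta\preceq CM^{-1}C^\top\preceq V$.

The pair $(\sqrt n(\hat\tau_{MLE}-\tau),\hat T)$ converges to a normal pair $(e,T)$ with $\mathrm{Cov}(e,T)=-\Delta^{1/2}$, so $\mathbb E(e|T)=-\Delta^{1/2}S^{-1}T$. The normalized error of $\hat\tau_\psi$ converges to $e+\Delta^{1/2}\psi(T)$. Expanding its second moment gives the formula. ∎

Thus $\hat\tau_\psi$ is $\delta$-safe if $G_S\succeq-\delta I$ for all $0\prec S\preceq dI$, and it retains $\rho$ if $G_I\succeq\rho I$.

Suppose $\psi(t)=a(|t|^2)t$, and use an eigenbasis of $S$. Sign symmetry makes $G_S$ diagonal. Let $s$ be the $i$th eigenvalue of $S$, let $y=\sum_{j\ne i}T_j^2$, and let $U\sim\chi_3^2$ be independent of $y$. Since $xp_1(x)=p_3(x)$,
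$$
(G_S)_{ii}=\mathbb E(2a-sa^2)(y+sU), \tag{5}
$$
$$
\mathbb E\psi_i^2(T)=s\,\mathbb Ea^2(y+sU)=\int_0^\infty a^2(x)w(x)\,dx,\qquad w(x)=\mathbb E\,p_3\!\left(\frac{x-y}{s}\right). \tag{6}
$$

*Proof of Theorem 2.* Put $R=(y+sU)^{1/2}$. For the rule (3), $a$ is a sum of three terms, and $a^2$ is at most three times the sum of their squares. Since $s\le d$,
$$
(G_S)_{ii}\ge\frac1{3d}+\mathbb E\left(\frac{2\kappa_0}R-\frac{3\kappa_0^2s}{R^2}\right)+\mathbb E\left\{\left(\frac{2\kappa_1}R-\frac{3\kappa_1^2s}{R^2}\right)\mathbf 1_J(R)\right\}. \tag{7}
$$

Condition on $y$. Jensen's inequality gives $\mathbb E(1/R\,|\,y)\ge(y+3s)^{-1/2}$, and $\mathbb E(s/R^2\,|\,y)\le\mathbb E(1/U)=1$. Also,
$$
\mathcal L:=\mathbb E\{sR^{-2}\mathbf 1_J(R)\,|\,y\}=\int_J\frac2z\,p_3\!\left(\frac{z^2-y}s\right)dz\le\min\left\{\frac1{2\sqrt r},\ \frac{3}{2\sqrt{y+3s}}\right\}.
$$
The first bound uses $p_3<1/4$. For the second, put $x=(z^2-y)/s>0$. Then $(y+3s)/z^2\le\max(1,3/x)$, and
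$$
p_3(x)\max(1,3/x)^{1/2}\le\sqrt{3/(2\pi)}<3/4 .
$$

Applying one bound to each part of $\kappa_1^2$ yields
$$
3\kappa_1^2\mathcal L\le\tfrac38\sqrt{\bar\nu}\,(y+3s)^{-1/2}+\bar\nu/8 .
$$
We have $2\kappa_0\ge\frac38\sqrt{\bar\nu}$ and $3\kappa_0^2\le\bar\nu/8$. Hence (7) implies
$$
(G_S)_{ii}\ge\frac1{12d}-\frac\delta4+\frac{2\kappa_1}{\sqrt r+1}\Pr(R\in J). \tag{8}
$$
This proves safety and part (ii).

At $S=I$ we have $R^2\sim\chi^2_{r+2}$, so $\mathbb ER^{-2}=1/r$ and $\mathbb ER^{-1}\ge(3r)^{-1/2}$. Since $\kappa_0\le\sqrt r/5$, the second term in (7) is nonnegative. Since $\kappa_1^2\le r/6$, the third is at least $\frac34\kappa_1\Pr(R\in J)/(\sqrt r+1)$.

It remains to bound $\Pr(R\in J)$ below, uniformly over $I/2\preceq S\preceq2I$ with $|\mathrm{tr}\,S-r|\le\sqrt r$. For each fixed $r$, continuity and compactness give a positive bound. For large $r$, the variable $R^2$ is a weighted sum of $r+2$ independent $\chi_1^2$ variables, with weights in $[1/2,2]$ and mean $r+O(\sqrt r)$. The Berry–Esseen theorem then bounds $\Pr(r\le R^2\le r+2\sqrt r)$ away from zero.

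Part (i) follows. Under the conditions of (iii), we have $I/2\preceq S\preceq 2I$ and $C(M+\Sigma)^{-1}C^\top\preceq2\Delta$, so (8) proves (iii). ∎

### A.2. A regression example and proof of Proposition 1

Let $\mathcal S$ be the set of positive definite block diagonal correlation matrices with $K$ blocks of order $d$. Let $Q$ be an $r_0\times Kd$ matrix with orthonormal rows, where $r_0\le r$. We can ensure $Kd\ge r$ by adding studies whose columns in $Q$ are zero. For $\omega\in(0,1)$ and $L\ge1$, put
$$
\mu=\frac\omega{1-\omega},\qquad H=\mu Q^\top Q+L(I-Q^\top Q),
$$
and let $H_\circ$ be the block diagonal part of $H$.

The internal model is
$$
Y=X^\top\beta_X+Z\beta_Z+\varepsilon,\qquad X\sim\mathcal N(0,H_\circ^{-1}HH_\circ^{-1}),\quad Z,\varepsilon\sim\mathcal N(0,1),
$$
with $X,Z,\varepsilon$ independent. The base values are $\beta_X=0$ and $\beta_Z=1/L$. The population regressions of $Y$ on the separate blocks $X_{(k)}$ have stacked coefficients $\theta=HH_\circ^{-1}\beta_X$.

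For $\Sigma\in\mathcal S$, external study $k$ has $n$ observations from
$$
Y=X_{(k)}^\top\theta_{(k)}+\varepsilon,\qquad X_{(k)}\sim\mathcal N(0,\Sigma_{(k)}^{-1}).
$$
It reports its least squares coefficients and the usual standard errors.

The target is $Q\theta$, extended to dimension $r$ by further orthonormal rows. Standard least squares calculations verify Assumption 1, with all coefficients compatible, $W=I$ and $M=(1+L^{-2})H$. We use only the first $r_0$ coordinates of the target, for which
$$
V=\mu I,\qquad C=\mu Q,\qquad \Delta=\frac{\mu^2}{1+\mu(1+L^{-2})}I\ \to\ \mu\omega I\quad(L\to\infty).
$$

*Proof of Proposition 1.* Put $q(a,\omega)=\omega a(ad-2)-\omega^2a^2(d-1)$. For $0\le a\le1$,
$$
\sup_{0<\omega<1}q(a,\omega)=\frac{(ad-2)_+^2}{4(d-1)} .
$$

Consider any problem and the rule $\psi(t)=at$. For $b\neq0$, put $x=(M+W)^{-1}C^\top b$ and $\omega=x^\top Mx/(b^\top\Delta b)\in(0,1)$. Since $\Sigma\preceq dW$, the excess risk over the MLE is at most $q(a,\omega)\,b^\top\Delta b/\omega$. The Cauchy–Schwarz inequality gives
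$$
b^\top Vb\ge\frac{(b^\top Cx)^2}{x^\top Mx}=\frac{b^\top\Delta b}{\omega}.
$$
Hence $a=a_*$ is $\delta$-safe, and it retains $2a_*-a_*^2$.

For the converse, suppose $a_*<a'<1$ and choose $\omega$ with $q(a',\omega)>\delta$. Use the example with $r_0=1$, where $Q$ has entries $d^{-1/2}$ in the first block and zero elsewhere. Let a linear estimator of $Q\theta$ have coefficient vector $\ell$, and write $Q\ell=a\omega$. Its asymptotic variance is $\mu-2\mu Q\ell+\ell^\top(M+\Sigma)\ell$.

Let the first block of $\Sigma$ approach the matrix of ones. The limiting variance is at least $\mu\{1+q(a,\omega)\}$. The function $q(\cdot,\omega)$ is convex and vanishes at zero, so safety forces $a<a'$. At $\Sigma=I$ the gain is therefore at most $\mu\omega(2a-a^2)\le\mu\omega(2a'-a'^2)$. Let $L\to\infty$ and $a'\downarrow a_*$. ∎

### A.3. Reduction of arbitrary estimators

The next lemma combines Hunt–Stein averaging with the compactness argument for limit experiments (see van der Vaart 2000, Chapters 8 and 9). We give the proof because the fluctuations of the reported standard errors, and the discrepancies orthogonal to the target, could both carry information about $\Sigma$.

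**Lemma 2.** *Fix $Q$ and $\omega$. Suppose that for every $L$ some $\delta$-safe estimator retains $\rho$ in the example. Then there is a measurable $\psi:\mathbb R^{r_0}\to\mathbb R^{r_0}$ such that $G_I(\psi)\succeq\rho I$ and*
$$
G_S(\psi)\succeq-(\delta/\omega)I\quad\text{for all } S=\omega I+(1-\omega)Q\Sigma Q^\top,\ \ \Sigma\in\mathcal S .
$$

*Proof.* **Step 1: local perturbations.** Set $\theta=\vartheta/\sqrt n$, and multiply the $j$th external covariate by $\exp\{-\varsigma_j/(2\sqrt n)\}$. For each fixed $(\vartheta,\varsigma)$, Assumption 1 holds with unchanged limits. Draw $(\vartheta,\varsigma)$ uniformly from $[-A,A]^{2Kd}$.

Let $\hat\vartheta$ be $\sqrt nHH_\circ^{-1}$ times the internal least squares coefficient of $Y-Z/L$ on $X$. Write
$$
\hat\vartheta=\vartheta+e_n,\qquad \sqrt n\,\tilde\theta=\vartheta+\xi_n,\qquad D_n=\xi_n-e_n .
$$
Encode the standard errors by $\Xi_{n,j}=\sqrt n\log\hat W_{jj}$. Then $\Xi_n=\varsigma+\Xi_n^0$, where $\Xi_n^0$ is $O_p(1)$ and independent of $(\vartheta,\varsigma)$.

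Let $O_n$ consist of the internal covariates and the residuals of the regression just described. Its law does not depend on $(\vartheta,\varsigma,\Sigma)$. Complete $Q$ to an orthogonal matrix by rows $Q_\perp$. The observed data are equivalent to $QD_n$ together with
$$
\zeta_n=(Q_\perp D_n,\ \hat\vartheta,\ \Xi_n,\ O_n).
$$
The normalized error of an estimator of $Q\theta$ is $Qe_n+\Psi_n$, where $\Psi_n=\sqrt n\hat\tau-Q\hat\vartheta$ is a function of $(QD_n,\zeta_n)$.

**Step 2: removing $\zeta_n$.** Fix $\Sigma$. We make three replacements, each with total variation error tending to zero in the indicated limit.

(a) Given $(\vartheta,\varsigma)$ and the covariates and residuals of all studies, $e_n$ and $\xi_n$ are independent centered normal vectors. Their conditional covariances converge in probability to $H$ and $\Sigma$. As $n\to\infty$, we may replace them by $e'\sim\mathcal N(0,H)$ and $\xi'\sim\mathcal N(0,\Sigma)$, independent of each other and of $(\vartheta,\varsigma,\Xi_n^0,O_n)$.

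(b) Given $(e',\xi',\Xi_n^0,O_n)$, the pair $(\hat\vartheta,\Xi_n)$ is uniform on a cube shifted by $O_p(1)$. As $A\to\infty$, we may replace it by an independent uniform vector on the unshifted cube.

(c) The vector $Q_\perp e'\sim\mathcal N(0,LI)$ is independent of $(Qe',\xi')$. As $L\to\infty$, we may replace $Q_\perp(\xi'-e')$ by an independent $\mathcal N(0,LI)$ vector.

After these replacements, $\zeta_n$ is independent of $(e,D)=(Qe',Q\xi'-Qe')$, and its law does not involve $\Sigma$. The estimator thus defines a randomized function $\Psi$ of $D$, the same for every $\Sigma$. Reverse Fatou for the uniform prior gives
$$
\limsup_{L}\limsup_A\limsup_n\ \mathbb E_\Sigma\min[m,\{b^\top(e+\Psi)\}^2]\le B_\Sigma|b|^2 \tag{9}
$$
for all $m$, $b$ and $\Sigma$. Here $B_I=\mu(1-\rho\omega)$, and $B_\Sigma=\mu(1+\delta)$ otherwise.

**Step 3: passing to a limit.** Choose a diagonal sequence of $(L,A,n)$ along which the bound in (9) holds for integer $m$, rational $b$, and a countable dense subset of $\mathcal S$ containing $I$. Under $\Sigma=I$, this bound makes $(e,D,\Psi)$ tight. Pass to a weak limit. Independence of $e-\mathbb E_I(e|D)$ and $(D,\Psi)$ is preserved, so the limit is again a randomized function of $D$.

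The law of $(e,D)$ is fixed along the sequence. By $L^1$ approximation, $\mathbb E_I\{F(e,D)\chi(e,\Psi)\}$ converges for every integrable $F$ and every bounded continuous $\chi$. Taking $F$ to be the likelihood ratio of $\Sigma$ to $I$ transfers the bounds to the limit rule.

Let $m\to\infty$, and replace $\Psi$ by its conditional mean $\bar\Psi(D)$. Jensen's inequality gives
$$
\mathbb E_\Sigma[b^\top\{e+\bar\Psi(D)\}]^2\le B_\Sigma|b|^2 .
$$
Fatou's lemma extends this to all $b$ and $\Sigma$, since the normal densities are continuous in $\Sigma$.

Finally, put $T=D/\sqrt{1+\mu}$ and $\psi(T)=\bar\Psi(D)/\sqrt{\mu\omega}$. Then $T\sim\mathcal N(0,S)$ and $\mathrm{Cov}(e,T)=-\sqrt{\mu\omega}\,I$. The second moment matrix of $e+\bar\Psi(D)$ is $\mu\{I-\omega G_S(\psi)\}$, which proves the lemma. ∎

### A.4. Least favorable correlations

A unit diagonal prevents a correlation matrix from having a large variance along a coordinate axis. The next lemma finds a subspace on which a variance of order $d$ can be placed in any direction.

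**Lemma 3.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. For $r_0\ge1$ and $d\ge4$, there are $K$ and $Q$ such that every matrix*
$$
\sigma I+vuu^\top,\qquad |u|=1,\quad \tfrac12\le\sigma\le1,\quad 0\le v\le c_0d,
$$
*equals $Q\Sigma Q^\top$ for some $\Sigma\in\mathcal S$. If $d\ge4r_0$, one may take $K=1$.*

*Proof.* Form $m=\lfloor d/2\rfloor$ disjoint pairs of coordinates in a block. Let $\Pi$ map the block to its $m$ pair sums divided by $\sqrt2$, so that $\Pi\Pi^\top=I$.

Every positive definite $m\times m$ matrix $\Lambda$ with diagonal entries below $2$ equals $\Pi\Sigma_{(k)}\Pi^\top$ for a positive definite correlation matrix $\Sigma_{(k)}$. To see this, give the normalized sums covariance $\Lambda$. Let the normalized differences be independent of the sums and of each other, with variances $2-\Lambda_{jj}$. Let any unpaired coordinate be independent with variance one.

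Suppose first that $d\ge4r_0$. Kashin's (1977) theorem states that for $m\ge2r_0$ there is an $m\times r_0$ matrix $E$ with orthonormal columns such that $\|Ex\|_1\ge c\sqrt m\,|x|$ for all $x$, where $c>0$ is absolute. By the Hahn–Banach theorem, $u=E^\top z$ for some $z$ with $\|z\|_\infty\le1/(c\sqrt m)$. Take $Q=E^\top\Pi$ and $\Lambda=\sigma I+vzz^\top$. For $c_0$ small enough, the diagonal entries of $\Lambda$ are below $2$.

In general, index $K=2^{r_0m}$ studies by the tuples $(x_1,\ldots,x_m)$ of vectors in $\{-1,1\}^{r_0}$. Give $Q$ the blocks $(Km)^{-1/2}[x_1,\ldots,x_m]\Pi$, so that $QQ^\top=I$.

For a uniform sign vector $x$, Khintchine's inequality gives $\mathbb E|x^\top b|\ge|b|/\sqrt3$. By the Hahn–Banach theorem, there is a function $z$ with $|z|\le1$ and $\mathbb E\{xz(x)\}=u/\sqrt3$. For the study indexed by $(x_1,\ldots,x_m)$, put
$$
\Lambda_{jj}=\sigma,\qquad \Lambda_{ij}=\frac{3v}{m-1}z(x_i)z(x_j)\quad(i\ne j).
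$$
This matrix is positive definite when $3v/(m-1)<\sigma$, which holds for $c_0<1/30$. Averaging over the tuples gives
$$
Q\Sigma Q^\top=\frac1m\,\mathbb E\sum_{i,j}\Lambda_{ij}x_ix_j^\top=\sigma I+vuu^\top. \qquad ∎
$$

**Lemma 4.** *Let $Q$ be as in Lemma 3 and let $\rho$ satisfy the hypothesis of Lemma 2, as every $0\le\rho<\rho^*(r,d,\delta)$ does. Suppose that*
$$
(1+\omega)/2\le\sigma\le1\le s\le(1-\omega)c_0d ,
$$
*and put $w(x)=\mathbb E\,p_3\{(x-\sigma\chi^2_{r_0-1})/s\}$, with $\chi_0^2=0$. Then some function $a$ satisfies*
$$
\rho\le\int(2a-a^2)\,p_{r_0+2},\qquad \int a^2w\le\left\{s^{-1/2}+(s^{-1}+\delta/\omega)^{1/2}\right\}^2. \tag{10}
$$

*Proof.* By Lemmas 2 and 3, some $\psi$ has $G_I\succeq\rho I$ and $G_S\succeq-(\delta/\omega)I$ for all $S=\sigma I+(s-\sigma)uu^\top$ with $|u|=1$. This family is orthogonally invariant. Hence $t\mapsto O^\top\psi(Ot)$ satisfies the same inequalities for every orthogonal $O$.

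By (4) and Jensen's inequality, so does its average over the orthogonal group. The average is equivariant and therefore has the form $a(|t|^2)t$. We use it in place of $\psi$.

The first inequality in (10) is now (5) at $S=I$. By (4),
$$
\mathbb E\{u^\top\psi(T)-u^\top T/s\}^2\le s^{-1}+\delta/\omega .
$$
The triangle inequality in $L^2$ and (6) give the second. ∎

### A.5. Proof of Theorem 1

If $d=1$, then $\Sigma=W$ and $\rho^*=1$. For $d\ge2$, the lower bound on $\rho^*$ follows from Theorem 2(i) and from $\rho_{\rm lin}\ge a_*\ge\min\{1,(\nu/d)^{1/2}\}$.

For the upper bound, put $s_*=c_0d/2$. If $s_*<1$, then $d$ is bounded and the claim follows from $\rho^*\le1$ and $(\nu/d)^{1/2}\ge1/d$. Assume $s_*\ge1$, so that $d\ge4$. For $r_0\le r$ and $\sqrt{r_0}\le s\le s_*$, apply Lemma 4 with
$$
\omega=\tfrac12,\qquad \epsilon=\tfrac1{12}\min(1,s/r_0),\qquad \sigma=e^{-2\epsilon}.
$$
Write $\bar s=\max(s,r_0)$. We claim that
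$$
w(x)\gtrsim r_0\,\bar s^{-1/2}\,p_{r_0+2}(x)\,e^{-x/(4r_0)},\qquad x>0. \tag{11}
$$

For $r_0=1$, this follows from $w(x)=p_3(x/s)\ge s^{-1/2}p_3(x)$. For $r_0\ge2$, put $k=r_0-1$ and $\epsilon'=1/(12\sqrt{r_0})\le\epsilon$. Restricting the $\chi_k^2$ variable to the values $xe^z$ with $|z|\le\epsilon'$ gives
$$
w(x)\ge xp_k(x)\int_{-\epsilon'}^{\epsilon'}p_3\!\left\{\frac{x(1-\sigma e^z)}s\right\}\exp\left\{\frac{kz}2-\frac{x(e^z-1)}2\right\}dz .
$$

On this range $\epsilon/2\le1-\sigma e^z\le3\epsilon$, and $\epsilon/s=1/(12\bar s)$. The $p_3$ factor is therefore $\gtrsim(x/\bar s)^{1/2}e^{-x/(8r_0)}$. By Jensen's inequality, the exponential factor integrates to at least $2\epsilon'e^{-x\epsilon'^2}$. Finally,
$$
x^{3/2}p_k(x)=\mathbb E\{(\chi_k^2)^{3/2}\}\,p_{k+3}(x)\ge k^{3/2}p_{r_0+2}(x).
$$
Together these bounds prove (11).

Since $\mathbb E\exp\{\chi^2_{r_0+2}/(4r_0)\}\le2^{3/2}$, (11) gives $\int p_{r_0+2}^2/w\lesssim\bar s^{1/2}/r_0$. By (10) and the Cauchy–Schwarz inequality,
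$$
\rho\le2\left(\int a^2w\right)^{1/2}\left(\int\frac{p_{r_0+2}^2}{w}\right)^{1/2}\lesssim(s^{-1}+\delta)^{1/2}\,\bar s^{1/4}\,r_0^{-1/2}.
$$

For $r_0\le s_*^2$, choose $s=\min\{s_*,\max(r_0,1/\delta)\}$, with $1/0=\infty$. Then $s\ge\sqrt{r_0}$, $s^{-1}\lesssim\nu$ and $\bar s\le r_0+2/\nu$. Hence
$$
\rho\lesssim\nu^{1/4}r_0^{-1/2}+\nu^{1/2}r_0^{-1/4}. \tag{12}
$$

Take $r_0=\min(r,\lfloor s_*^2\rfloor)$. If $r_0=r$, then (12) gives the required bound. Otherwise $r_0\asymp d^2$, and both terms are $\lesssim(\nu/d)^{1/2}$ because $\nu\ge1/d$.

When $r\le d$, we may instead take $r_0=\min(r,\lfloor s_*\rfloor)$. Then $r_0\asymp r$ and $d\ge4r_0$, so Lemma 3 needs only one study. ∎

### A.6. Proof of Theorem 3

The integral $\int a_\lambda^2$ decreases continuously and strictly from infinity to zero, so $\lambda$ is well defined. The claim about $\rho_{\rm lin}$ follows from Proposition 1, since $d\to\infty$ and $\delta/d\to0$.

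For attainment, fix $\lambda'>\lambda$ and take
$$
\psi(t)=a_{\lambda'}\!\left(\frac{|t|^2-r}{\sqrt{2r}}\right)t .
$$
By (5), (6) and $p_3\le(2\pi e)^{-1/2}$, every $S$ satisfies
$$
G_S\succeq-\sqrt{\frac r{\pi e}}\left(\int a_{\lambda'}^2\right)I .
$$
The estimator is therefore $\delta$-safe for large $r$. By the central limit theorem, its retained fraction tends to $\int(2a_{\lambda'}-a_{\lambda'}^2)\phi$. Let $\lambda'\downarrow\lambda$.

For the converse, take $r_0=r$. Choose $s$ with $s/\sqrt r\to\infty$ and $s/\min(r,d)\to0$, and put $\sigma=1-s/r$. Let $\omega\to1$ slowly enough for Lemma 4 to apply. Then (10) gives $\int a^2w\le\{\delta_0+o(1)\}\sqrt r$.

Since $\sigma\chi^2_{r-1}=r-s+O_p(\sqrt r)$, for each fixed $z$ we have
$$
w(r+z\sqrt{2r})\to p_3(1),\qquad \sqrt{2r}\,p_{r+2}(r+z\sqrt{2r})\to\phi(z).
$$
Put $\lambda_r=\lambda\sqrt{\pi e/r}$. Maximizing $(2a-a^2)p_{r+2}-\lambda_ra^2w$ pointwise in $a$ gives
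$$
\rho\le\int\frac{p_{r+2}^2}{p_{r+2}+\lambda_rw}+\lambda_r\int a^2w .
$$
By Scheffé's lemma and bounded convergence, the first integral tends to $\int\phi^2/(\phi+\lambda)$. Therefore
$$
\limsup\rho^*\le\int\frac{\phi^2}{\phi+\lambda}+\lambda\sqrt{\pi e}\,\delta_0
=\int\frac{\phi^2}{\phi+\lambda}+\lambda\int a_\lambda^2
=\int(2a_\lambda-a_\lambda^2)\phi . \qquad ∎
$$
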